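\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tv}{\mathtt{d_{TV}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\tB}{\widetilde{\mathbf{B}}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\tY}{\widetilde{\mathbf{Y}}}

\begin{document}
\title{A Short Proof that Polar Lattices are Universal for Gaussian
Quantization with Side-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
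\maketitle

\begin{abstract}
We revisit Jha's Polar lattice scheme for quantizing an i.i.d.\ Gaussian source
under squared error, with jointly Gaussian side information at the decoder. The
parties share randomness, and the noise variance lies in a given compact interval
but is known only to the decoder. We give a short proof that the scheme comes
within any fixed gap of the Wyner-Ziv rate throughout the interval, with
sub-exponentially small excess distortion. The proof has two steps. Each round
turns one Gaussian instance of the problem into another, up to a small error in
total variation. The rate of each round obeys a maximum entropy bound, and these
bounds telescope. The same proof covers a second transmission schedule, under
which the encoder needs no index sets from the decoder. For a fixed gap, the
number of rounds need not grow with the blocklength $N$, so encoding and decoding
take $\cO(N\log^2N)$ operations.
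\end{abstract}

\section{Introduction}
In the problem of Wyner and Ziv~\cite{WZ}, an encoder describes a source $X$ to a
decoder that already holds a correlated observation $Y$. If $Y$ and $X-Y$ are
independent Gaussians and $X-Y$ has variance $\sigma_z^2$, the optimal rate for
mean squared error $\Delta\le\sigma_z^2$ is $\frac12\log(\sigma_z^2/\Delta)$. Our
subject is the universal problem, in which the encoder does not know $\sigma_z$.
It prepares a list of messages, and the decoder reads as many as it needs.

Several neighbouring problems are well understood. Tian and Diggavi~\cite{TD}
found the rate region for finitely many Gaussian side informations, using random
codes and nested binning. Ye and Barg~\cite{YB} constructed Polar codes for
successive refinement with side information. For known $\sigma_z$, the Polar
lattices of Liu, Shi and Ling~\cite{LSL} attain the Gaussian bound;
see~\cite{LLLB} for a related analysis without shaping and~\cite{Sen25,Sen26} for
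dithered alternatives. Jha~\cite{Jha} applied Polar lattices over several rounds,
each round quantizing the residue left by the previous ones. The main result of
that paper, \cite[Theorem V.7]{Jha}, is that this scheme is universal.

The analysis in~\cite{Jha} decomposes a mutual information along a Markov chain
of auxiliaries, and imports from~\cite{LB,LSL} estimates of the information lost
by discretizing and truncating them. It controls the encoder through
Kullback-Leibler divergence, refers to earlier work for the decoding error, and
transfers the distortion between distributions through a series of tail
integrals.

We replace these steps by two lemmas about a single round. The first says that a
round maps a Gaussian instance of the problem almost exactly to another one with
smaller source variance. One union bound handles the encoder and the decoder
together, and errors across rounds add up by the triangle inequality. The second
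lemma bounds the rate of a round by that of its Gaussian counterpart. It uses only
the second moment of the auxiliary, so no mutual information has to be
approximated. We use no result of~\cite{Jha} and no coding theorem for Polar codes
or lattices. The two background estimates that we need, on discrete Gaussians and
on the speed of polarization, are proved here as well.

The scheme is Jha's, and several of our tools are also borrowed. Comparing a Polar
encoder with an ideal sampler goes back to Korada and Urbanke~\cite{KU} and Honda
and Yamamoto~\cite{HY}. Thresholding two posteriors against one uniform variable
is used for channel simulation in~\cite{SBPW}, and second moment bounds are used
for dithered quantizers in~\cite{Sen25,Sen26}. Finally, the decoder in~\cite{Jha}
hands the encoder index sets that depend on $\sigma_z$. We prove the theorem for
that arrangement and, at the same time, for a schedule that needs no such help.
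The latter is the nested binning of~\cite{TD}, realized with nested index sets as
in rateless Polar codes~\cite{LTCS}.

\textit{Notation.} Vectors are bold, $u^i=(u_1,\dots,u_i)$ and
$[M]=\{1,\dots,M\}$. Logarithms are binary. We write $\tv$ for total variation
distance, $H$ and $h$ for entropy and differential entropy, and
$I(\cdot\wedge\cdot)$ for mutual information. Constants in $\cO(\cdot)$ and
$\Omega(\cdot)$ may depend on the fixed design parameters, but never on $N$ or
$\sigma_z$. Results of~\cite{Jha} are numbered as in its arXiv version.

\section{Preliminaries}
Throughout, $N=2^n\ge2$, the constant $\beta\in(0,1/2)$ is fixed, and
$\tau=2^{-N^\beta}<1/2$.

\paragraph{The discrete Gaussian distribution}
Let $f_v$ be the density of $\cN(0,v)$ and let $\Lambda=N^{-1/2}\mathbb{Z}$. The
distribution $\mathcal{D}_v$ gives each $\lambda\in\Lambda$ a mass proportional
to $f_v(\lambda)$. The following facts are known; see~\cite{Ban,MP} for the first
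two and~\cite{Reg,LB} for the third.

\begin{lemma}\label{l:dg}
Fix $v,t>0$, and let $B\sim\mathcal{D}_v$ and $T\sim\cN(0,t)$ be independent. Then
\[
\bE B^2\le v,\qquad \bP(|B|\ge\sqrt N)\le 2e^{-N/(2v)},\qquad
\tv\big(P_{B+T},\cN(0,v+t)\big)\le e^{-\Omega(N)}.
\]
\end{lemma}

\paragraph{Polar codes}
For a bit $V$ and a random vector $S$, put $p=\bP(V=1\mid S)$. The Bhattacharyya
parameter is $Z(V\mid S)=\bE[2\sqrt{p(1-p)}]$. The binary entropy of $p$ lies
between $4p(1-p)$ and $2\sqrt{p(1-p)}$~\cite{Top}, so Jensen's inequality gives
\begin{equation}\label{e:ZH}
Z(V\mid S)^2\le 4\,\bE[p(1-p)]\le H(V\mid S)\le Z(V\mid S).
\end{equation}
The MAP guess of $V$ from $S$ errs with probability
$\bE\min\{p,1-p\}\le Z(V\mid S)$. If $V-S-S'$ is a Markov chain, then
$\bP(V=1\mid S')=\bE[p\mid S']$, and concavity gives
\begin{equation}\label{e:deg}
Z(V\mid S)\le Z(V\mid S').
\end{equation}
Let
$\vv G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$,
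which is its own inverse over $\mathbb{F}_2$. Our distributions vary with $N$, so
we need polarization~\cite{Ari09,Ari10} with constants that do not depend on the
source.

\begin{lemma}\label{l:pol}
There are $C,c>0$, depending only on $\beta$, with the following property. Let
$(\vv V,\vv S)$ consist of $N$ i.i.d.\ copies of any pair $(V,S)$ as above, and
let $\vv U=\vv V\vv G_N$. Then $Z(U_i\mid U^{i-1},\vv S)\in(\tau,1-\tau)$ for at
most $CN^{1-c}$ indices $i\in[N]$.
\end{lemma}

Estimates of this kind are well known~\cite{GX,HAU,BGNRS}. Our proof follows their
two-phase pattern, whose second phase originates in~\cite{AT}, and treats both
ends of the interval at once.

\section{Problem Formulation}
The encoder observes $\vv X$ and the decoder observes $\vv Y$, where
$(\vv X,\vv Y)$ consists of $N$ i.i.d.\ copies of $(X,Y)$. Here $Y$ and $X-Y$ are
independent centred Gaussians with variances $\sigma_x^2-\sigma_z^2$ and
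$\sigma_z^2$. We work in the setting of~\cite{Jha}.

\begin{assumption}\label{a:1}
Both parties know $\sigma_x^2$, the target distortion $\Delta>0$, and a closed
interval $\cI\subset[\Delta,\sigma_x^2)$ containing $\sigma_z^2$. The decoder also
knows $\sigma_z^2$. The parties share randomness that is independent of
$(\vv X,\vv Y)$, and expectations include this randomness.
\end{assumption}

An $r$-round code maps $\vv X$ to messages $C_1,\dots,C_r$, where $C_j$ has
$NR_j$ bits. The decoder picks $k\in[r]$ according to $\sigma_z$ and computes
$\hat{\vv X}$ from $C_1,\dots,C_k$ and $\vv Y$.

\begin{definition}[{\cite[Definition III.1]{Jha}}]
The code is \emph{$(\epsilon,\delta)$-universal} at distortion level $\Delta$ for
$\cI$ if each $\sigma_z^2\in\cI$ admits a $k\in[r]$ with
\[
\sum_{j=1}^kR_j\le\frac12\log\frac{\sigma_z^2}{\Delta}+\epsilon
\qquad\text{and}\qquad
\bE\|\vv X-\hat{\vv X}\|^2\le N\Delta+\delta.
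\]
\end{definition}

It is convenient to rescale the side information. A covariance computation shows
that
\begin{equation}\label{e:ybar}
\bar{\vv Y}:=\frac{\sigma_x^2}{\sigma_x^2-\sigma_z^2}\,\vv Y=\vv X+\vv W,
\qquad \vv W\sim\cN(0,\nu\vv I_N),\qquad
\frac1\nu=\frac1{\sigma_z^2}-\frac1{\sigma_x^2},
\end{equation}
with $\vv W$ independent of $\vv X$. The minimum mean squared error in estimating
$T\sim\cN(0,t)$ from $T+W$, for an independent $W\sim\cN(0,\nu)$, is
\begin{equation}\label{e:mmse}
D_\nu(t):=\Big(\frac1t+\frac1\nu\Big)^{-1}=(1-\gamma_t)^2\,t+\gamma_t^2\,\nu,
\qquad\text{where }\gamma_t:=\frac{t}{t+\nu}.
\end{equation}

\section{The Scheme for Universal Quantization}
We restate Algorithms 1 and 2 of~\cite{Jha}, numbering the bits of all levels in a
single sequence.\footnote{Two expressions in the printed algorithms are read as in
the analysis of~\cite{Jha}. Products with $\vv G_N$ are taken over $\mathbb{F}_2$,
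one level at a time. The scaling in~\eqref{e:ybar} uses $\sigma_z$, where the
header of Algorithm 2 has $\sigma_k$.} The number of levels is any integer $\ell$
with $\log N+1\le\ell=\cO(\log N)$, and $M=\ell N$.

\subsection{A review of one round}
A round has two fixed parameters $s>t>0$. It is designed for the \emph{reference
model}
\[
\tX=\tB+\vv T,\qquad \tY=\tX+\vv W,
\]
in which $\tB,\vv T,\vv W$ are independent, with i.i.d.\ coordinates distributed
as $\mathcal{D}_{s-t}$, $\cN(0,t)$ and $\cN(0,\nu)$. Let $\vv V_l\in\{0,1\}^N$
hold the $l$-th least significant bits of the coordinates of
$\sqrt N\,\tB\bmod2^\ell$, and put
\[
\vv U=(U_1,\dots,U_M)=(\vv V_1\vv G_N,\dots,\vv V_\ell\vv G_N).
\]
Each string $\vv u\in\{0,1\}^M$ arises in this way from exactly one point
$\psi(\vv u)\in\Lambda^N$ with coordinates in $N^{-1/2}[-2^{\ell-1},2^{\ell-1})$.
Thus $\|\psi(\vv u)\|\le2^\ell$. Since $2^{\ell-1}\ge N$, we have
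$\psi(\vv U)=\tB$ whenever all coordinates of $\tB$ lie in $(-\sqrt N,\sqrt N)$.

Let $p_i^0(u^{i-1})$, $p_i^X(u^{i-1},\vv x)$ and $p_i^Y(u^{i-1},\vv y)$ be the
conditional probabilities of $U_i=1$ given $U^{i-1}$, $(U^{i-1},\tX)$ and
$(U^{i-1},\tY)$, respectively. Bayes' rule defines them for all arguments. Let
$z_i^0,z_i^X,z_i^Y$ be the corresponding Bhattacharyya parameters. The
\emph{frozen}, \emph{guessed} and \emph{sent} indices are
\begin{align*}
\cF&=\{i: z_i^X\ge1-\tau\ \text{ or }\ z_i^0\le\tau\},\\
\cG_\nu&=\{i: z_i^Y\le\tau\ \text{ and }\ z_i^0\ge1-\tau\},\\
\cS_\nu&=[M]\setminus(\cF\cup\cG_\nu).
\end{align*}
These are the sets $\cF_1$, $\cI_2$ and $d\cF$ of~\cite{Jha}. By~\eqref{e:deg},
$z_i^X\le z_i^Y$, so $\cF$ and $\cG_\nu$ are disjoint. Also by~\eqref{e:deg},
$z_i^Y$ is nondecreasing in $\nu$. Since $\cF$ and $z_i^0$ do not involve $\nu$,
\begin{equation}\label{e:nest}
\cS_\nu\subseteq\cS_{\nu'}\qquad\text{for }\nu\le\nu'.
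\end{equation}

The round uses fresh independent variables $\omega_1,\dots,\omega_M$, uniform on
$[0,1]$, of which those indexed by $\cF$ are shared. On inputs $\vv x$ and
$\vv y$, the encoder and the decoder compute, for $i=1,\dots,M$,
\begin{align}
u_i&=\begin{cases}
\ind{\omega_i<p_i^0(u^{i-1})},&i\in\cF,\\
\ind{\omega_i<p_i^X(u^{i-1},\vv x)},&i\notin\cF,
\end{cases}\label{e:enc}\\
\hat u_i&=\begin{cases}
\ind{\omega_i<p_i^0(\hat u^{i-1})},&i\in\cF,\\
\ind{p_i^Y(\hat u^{i-1},\vv y)>1/2},&i\in\cG_\nu,\\
u_i\quad\text{(received from the encoder)},&i\in\cS_\nu.
\end{cases}\label{e:dec}
\end{align}
Their outputs are the residues $\vv x-\psi(\vv u)$ and
$\vv y-\psi(\hat{\vv u})$. The rule~\eqref{e:enc} does not involve $\nu$.

\subsection{The universal scheme}
Choose a grid $\sigma_0<\dots<\sigma_r$ with $\cI=[\sigma_0^2,\sigma_r^2]$,
first enlarging $\cI$ slightly if it is a single point. Put $t_0=\sigma_x^2$ and
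define
\[
\frac1{\nu_k}=\frac1{\sigma_k^2}-\frac1{\sigma_x^2},\qquad
\frac1{t_k}=\frac1\Delta-\frac1{\nu_k},\qquad k\in[r].
\]
The number $t_k$ is written $\alpha_k\Delta_k$ in~\cite{Jha}. We have
$t_0>\dots>t_r>0$, $0<\nu_1<\dots<\nu_r<\infty$, and
\begin{equation}\label{e:ends}
D_{\nu_k}(t_0)=\sigma_k^2,\qquad D_{\nu_k}(t_k)=\Delta.
\end{equation}

Round $j$ has parameters $(s,t)=(t_{j-1},t_j)$, and we mark its strings and sets
with a superscript $(j)$. The first round receives $(\vv X,\bar{\vv Y})$, and each
later round receives the residues of the one before. The decoder picks $k\in[r]$
with $\sigma_{k-1}\le\sigma_z\le\sigma_k$, so that $\nu\le\nu_k$. It runs $k$
rounds and returns
\begin{equation}\label{e:xhat}
\hat{\vv X}=\hat{\vv A}+\gamma_{t_k}(\bar{\vv Y}-\hat{\vv A}),
\qquad \hat{\vv A}=\sum_{j=1}^k\psi(\hat{\vv u}^{(j)}).
\end{equation}
We allow two ways of forming the messages.
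\begin{itemize}
\item \emph{The schedule of~\cite{Jha}.} The decoder announces its index sets
beforehand, and $C_j$ consists of the bits of $\vv u^{(j)}$ in $\cS^{(j)}_\nu$.
\item \emph{The blind schedule.} Message $C_m$ consists of the bits of
$\vv u^{(m)}$ in $\cS^{(m)}_{\nu_m}$ and, for each $j<m$, the bits of
$\vv u^{(j)}$ in $\cS^{(j)}_{\nu_m}\setminus\cS^{(j)}_{\nu_{m-1}}$. Nothing at the
encoder now depends on $\sigma_z$.
\end{itemize}
By~\eqref{e:nest}, under either schedule $C_1,\dots,C_k$ contain every bit
that~\eqref{e:dec} asks for in the first $k$ rounds, and
\begin{equation}\label{e:len}
N\sum_{j=1}^kR_j\le\sum_{j=1}^k\big|\cS^{(j)}_{\nu_k}\big|.
\end{equation}
The decoder ignores any other bits, so the two schedules give the same
$\hat{\vv X}$.

\section{Analysis}
We follow the two residues together with the noise $\vv W$, which no round
changes. A round then acts as a Markov kernel
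\[
K:\ (\vv x,\vv y,\vv w)\longmapsto
\big(\vv x-\psi(\vv u),\ \vv y-\psi(\hat{\vv u}),\ \vv w\big).
\]
For $t>0$, let $\mu_t$ be the law of $(\vv T,\vv T+\vv W,\vv W)$, where
$\vv T\sim\cN(0,t\vv I_N)$ and $\vv W\sim\cN(0,\nu\vv I_N)$ are independent.
By~\eqref{e:ybar}, the scheme starts from $\mu_{t_0}$. The first lemma says that a
round lowers the subscript and does almost nothing else.

\begin{lemma}\label{l:round}
For a round with parameters $s>t$, uniformly in $\nu>0$,
\[
\tv(\mu_sK,\mu_t)\le M\sqrt\tau+e^{-\Omega(N)}.
\]
\end{lemma}

The second lemma bounds the number of bits that this costs. Here $c$ is the
constant of Lemma~\ref{l:pol}.

\begin{lemma}\label{l:rate}
For a round with parameters $s>t$, uniformly in $\nu>0$,
\[
\frac{|\cS_\nu|}N\le\frac12\log\frac{D_\nu(s)}{D_\nu(t)}+\cO(N^{-c}\log N).
\]
\end{lemma}

Summing each lemma over the rounds gives the finite blocklength guarantee.

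\begin{theorem}\label{t:finite}
Under Assumption~\ref{a:1}, fix the grid and $\beta'\in(0,\beta)$. For all
$k\in[r]$ and $\sigma_z\in[\sigma_{k-1},\sigma_k]$, and under either schedule,
\[
\sum_{j=1}^kR_j\le\frac12\log\frac{\sigma_k^2}\Delta+\cO(N^{-c}\log N),
\qquad
\bE\|\vv X-\hat{\vv X}\|^2\le N\Delta+\cO\big(2^{-N^{\beta'}}\big).
\]
\end{theorem}

The case $\sigma_z=\sigma_k$ corresponds to \cite[Theorem V.6]{Jha}. The rate term
$\cO(ke^{-N})$ there measures the effect of discretization and truncation, while
incomplete polarization is charged to a separate, arbitrarily small constant. In
our bound the first effect costs nothing, and $\cO(N^{-c}\log N)$ quantifies the
second. We do not claim that the actual rate converges exponentially.

A fine enough grid now gives the main theorem of~\cite{Jha}.

\begin{theorem}\label{t:main}
Under Assumption~\ref{a:1}, let $\epsilon,\delta>0$ and fix any grid with
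$\sigma_k\le2^{\epsilon/2}\sigma_{k-1}$ for all $k\in[r]$. For every sufficiently
large $N=2^n$, the scheme with $\log N+1\le\ell=\cO(\log N)$ levels is
$(\epsilon,\delta)$-universal at distortion level $\Delta$ for $\cI$, under either
schedule.
\end{theorem}

Such a grid exists with $r=\lceil\epsilon^{-1}\log(\max\cI/\min\cI)\rceil$,
whatever the value of $N$. Suppose that the index sets are precomputed, and count
the evaluation of a single-letter posterior as one operation. Each level of a
round then needs a bounded number of successive cancellation passes, each of
$\cO(N\log N)$ operations~\cite{Ari09}. For fixed $\epsilon$ the total is
$\cO(N\log^2N)$. The grid in~\cite{Jha} has order $N$ points, which leads to
$\cO(N^2\log^2N)$.

\section{Proofs}
The first four subsections contain the main argument. The last two prove the
background lemmas.

\subsection{Proof for Lemma \ref{l:round}}
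By Lemma~\ref{l:dg}, applied to each coordinate, the law of $(\tX,\tY,\vv W)$ is
within $Ne^{-\Omega(N)}$ of $\mu_s$. A kernel cannot increase total variation
distance, so it suffices to run the round on $(\tX,\tY,\vv W)$.

Using the same $\omega_i$ as the parties, define an ideal string $\vv U^*$ by
\[
U_i^*=\ind{\omega_i<p_i^X(U_1^*,\dots,U_{i-1}^*,\tX)}
\qquad\text{for \emph{all} }i\in[M].
\]
This samples from the conditional law of $\vv U$ given $\tX$. Since $\vv W$ is
independent of $\vv U$, $\tX$ and the $\omega_i$ taken together, the triples
$(\vv U^*,\tX,\vv W)$ and $(\vv U,\tX,\vv W)$ have the same law. Evaluate
$p_i^0,p_i^X,p_i^Y$ along $\vv U^*$, and call $i$ a \emph{fault} if
\[
i\in\cF\ \text{ and }\ \ind{\omega_i<p_i^0}\ne U_i^*,
\qquad\text{or}\qquad
i\in\cG_\nu\ \text{ and }\ \ind{p_i^Y>1/2}\ne U_i^*.
\]
If there is no fault, induction on $i$ in~\eqref{e:enc} and~\eqref{e:dec} shows
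that both parties compute $\vv U^*$.

A fault at $i\in\cG_\nu$ is a MAP error, and has probability at most
$z_i^Y\le\tau$. A fault at $i\in\cF$ has probability $\bE|p_i^X-p_i^0|$, because
$\omega_i$ is independent of $(p_i^X,p_i^0)$. Now $p_i^0$ is the conditional mean
of $p_i^X$ given the earlier bits. Hence, by~\eqref{e:ZH} and the definition of
$\cF$,
\[
\bE(p_i^X-p_i^0)^2=\bE[p_i^0(1-p_i^0)]-\bE[p_i^X(1-p_i^X)]
\le\frac{z_i^0-(z_i^X)^2}4\le\tau.
\]
So every index is a fault with probability at most $\sqrt\tau$. Outside an event
of probability $M\sqrt\tau$, the round therefore outputs
$(\tX-\psi(\vv U^*),\tY-\psi(\vv U^*),\vv W)$.

Replacing $\vv U^*$ by $\vv U$ does not change the law of this triple. After the
replacement it equals $(\vv T,\vv T+\vv W,\vv W)$, which has law $\mu_t$, unless
$\psi(\vv U)\ne\tB$. By Lemma~\ref{l:dg}, the last event has probability at most
$2Ne^{-N/(2(s-t))}$.\hfill$\square$

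\subsection{Proof for Lemma \ref{l:rate}}
At each level $l$, apply Lemma~\ref{l:pol} three times. Take $V$ to be the $l$-th
bit, and $S$ to be the lower bits alone, with $\widetilde X$, or with
$\widetilde Y$. As $\vv G_N$ is invertible, conditioning on
$\vv V_1,\dots,\vv V_{l-1}$ is the same as conditioning on the earlier levels of
$\vv U$. So for all but $3C\ell N^{1-c}$ indices, none of $z_i^0,z_i^X,z_i^Y$ lies
in $(\tau,1-\tau)$.

Let $i\in\cS_\nu$ be such a polarized index. From $i\notin\cF$ we get
$z_i^X\le\tau$ and $z_i^0\ge1-\tau$, and then $i\notin\cG_\nu$ gives
$z_i^Y\ge1-\tau$. By~\eqref{e:ZH},
\[
I(U_i\wedge\tX\mid U^{i-1},\tY)
=H(U_i\mid U^{i-1},\tY)-H(U_i\mid U^{i-1},\tX)\ge1-3\tau.
\]
The left side is nonnegative for every $i\in[M]$. Summing over $i$, and using that
$\vv U$ is a function of $\tB$, we obtain
\[
|\cS_\nu|-3C\ell N^{1-c}-3\tau M\le I(\vv U\wedge\tX\mid\tY)
\le N\,I(\widetilde B\wedge\widetilde X\mid\widetilde Y).
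\]
Lemma~\ref{l:dg} gives $\bE\widetilde X^2\le s$, so
$\bE(\widetilde X-\gamma_s\widetilde Y)^2\le D_\nu(s)$ by~\eqref{e:mmse}. The
Gaussian maximizes entropy for a given second moment, and therefore
\begin{align*}
I(\widetilde B\wedge\widetilde X\mid\widetilde Y)
&=h(\widetilde X\mid\widetilde Y)-h(T\mid T+W)\\
&\le h(\widetilde X-\gamma_s\widetilde Y)-\frac12\log\big(2\pi eD_\nu(t)\big)
\le\frac12\log\frac{D_\nu(s)}{D_\nu(t)}.
\end{align*}
The lemma follows because $\ell=\cO(\log N)$ and
$\tau=\cO(N^{-c})$.\hfill$\square$

\subsection{Proof for Theorem \ref{t:finite}}
\paragraph{Rate}
Apply Lemma~\ref{l:rate}, with noise variance $\nu_k$, to each term
of~\eqref{e:len}. The main terms telescope, and~\eqref{e:ends} gives
\[
\sum_{j=1}^k\frac12\log\frac{D_{\nu_k}(t_{j-1})}{D_{\nu_k}(t_j)}
=\frac12\log\frac{\sigma_k^2}\Delta.
\]

\paragraph{Distortion}
The rounds use independent randomness, so after $k$ of them the triple has law
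$\mu_{t_0}K^{(1)}\cdots K^{(k)}$. By Lemma~\ref{l:round}, the triangle inequality
and contraction under kernels, this law is within
$\xi:=rM\sqrt\tau+e^{-\Omega(N)}$ of $\mu_{t_k}$. Write $\gamma=\gamma_{t_k}$.
By~\eqref{e:ybar} and~\eqref{e:xhat}, the error
\[
\vv E:=\vv X-\hat{\vv X}=(1-\gamma)(\bar{\vv Y}-\hat{\vv A})-\vv W
\]
is a function of the last two entries of the triple. Under $\mu_{t_k}$ the same
function equals $\vv E'=(1-\gamma)\vv T-\gamma\vv W$, and
\[
\bE\|\vv E'\|^2=ND_\nu(t_k)\le ND_{\nu_k}(t_k)=N\Delta.
\]
Couple $\vv E$ and $\vv E'$ so that they differ with probability at most $\xi$.
The Cauchy-Schwarz inequality gives
\[
\bE\|\vv E\|^2\le\bE\|\vv E'\|^2+\bE\big[\|\vv E\|^2\,\ind{\vv E\ne\vv E'}\big]
\le N\Delta+\sqrt{\xi\,\bE\|\vv E\|^4}.
\]
Whatever the decoder does,
$\vv E=(1-\gamma)(\vv X-\hat{\vv A})-\gamma\vv W$ has norm at most
$\|\vv X\|+r2^\ell+\|\vv W\|$. Since $\nu\le\nu_r$ and $\ell=\cO(\log N)$, it
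follows that $\bE\|\vv E\|^4\le N^{\cO(1)}$, uniformly in $\sigma_z$. The excess
distortion is thus at most
$N^{\cO(1)}2^{-N^\beta/4}=\cO(2^{-N^{\beta'}})$.\hfill$\square$

\subsection{Proof for Theorem \ref{t:main}}
If $\sigma_{k-1}\le\sigma_z\le\sigma_k$, the condition on the grid gives
$\frac12\log(\sigma_k^2/\Delta)\le\frac12\log(\sigma_z^2/\Delta)+\epsilon/2$. The
two error terms in Theorem~\ref{t:finite} tend to zero uniformly in $\sigma_z$.
For large $N$ they are below $\epsilon/2$ and $\delta$,
respectively.\hfill$\square$

\subsection{Proof for Lemma \ref{l:dg}}
By Poisson summation,
\[
\theta_v(x):=N^{-1/2}\sum_{\lambda\in\Lambda}f_v(\lambda-x)
=1+2\sum_{m\ge1}e^{-2\pi^2m^2vN}\cos(2\pi m\sqrt Nx).
\]
Hence $\theta_v(x)\le\theta_v(0)$ and $\sup_x|\theta_v(x)-1|\le e^{-\Omega(N)}$.
Completing the square gives
$\bE e^{uB}=e^{vu^2/2}\,\theta_v(vu)/\theta_v(0)\le e^{vu^2/2}$ for all real $u$.
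The first claim follows by expanding at $u=0$, and the second by Chernoff's bound.
Completing the square again, the density of $B+T$ at $x$ is
\[
f_{v+t}(x)\,\frac{\theta_{vt/(v+t)}\big(vx/(v+t)\big)}{\theta_v(0)}.
\]
The fraction is uniformly within $e^{-\Omega(N)}$ of $1$, which proves the third
claim.\hfill$\square$

\subsection{Proof for Lemma \ref{l:pol}}
\paragraph{One step}
Let $z=Z(V\mid S)$, and let $(V',S')$ be an independent copy of $(V,S)$. The minus
step produces the pair $(V\oplus V',(S,S'))$ and the plus step produces
$(V',(V\oplus V',S,S'))$. Call their parameters $z^-$ and $z^+$. By the recursive
structure of $\vv G_N$~\cite{Ari09,Ari10}, the parameter $z_n$ reached after $n$
steps with independent fair signs has the law of $Z(U_i\mid U^{i-1},\vv S)$ for a
uniform $i\in[N]$. So we must show that
$\bP(\tau<z_n<1-\tau)\le2^{-\Omega(n)}$. All constants in this proof depend only
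on $\beta$, and small $n$ can be absorbed into $C$.

Let $\zeta=2\sqrt{p(1-p)}$, which has mean $z$, and let $\zeta'$ be its
independent copy. Conditioning on $(S,S')$ gives $z^+=\bE[\zeta\zeta']$ and
$z^-=\bE\sqrt{\zeta^2+\zeta'^2-\zeta^2\zeta'^2}$. The square root is convex in
each variable and is at most $\zeta+\zeta'-\zeta\zeta'$. This yields the standard
relations~\cite{Ari09,KU}
\[
z^+=z^2,\qquad z\sqrt{2-z^2}\le z^-\le z(2-z).
\]
Put $g(z)=4z(1-z^2)$. The relations imply $g(z^\pm)\le a_\pm\,g(z)$, where
\[
a_+=z(1+z^2),\qquad a_-=(2-z)(1-z^2),\qquad a_++a_-=2-2z^2(1-z)\le2.
\]

\paragraph{First phase}
The continuous function $(\sqrt{a_+}+\sqrt{a_-})/2$ is at most $1$, with equality
only if $a_+=a_-=1$. Equality never holds, since $a_++a_-=2$ forces
$z\in\{0,1\}$, where one of $a_\pm$ vanishes. Its maximum $\rho$ on $[0,1]$ is
therefore less than $1$, and $\bE\sqrt{g(z_m)}\le2\rho^m$ for every $m$. Take
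$m=\lfloor(\frac12-\beta)n\rfloor$ and $L=m\log(1/\rho)$. By Markov's inequality,
$\log(1/g(z_m))\ge L$ except with probability $2\rho^{m/2}$.

\paragraph{Second phase}
Call a step \emph{good} if it is a plus step taken at $z\le1/2$ or a minus step
taken at $z>1/2$. The steps are good independently, each with probability $1/2$.
In the first case $a_+\le2z\le g(z)$, and in the second
$a_-\le2(1-z^2)\le g(z)$. So a good step at least doubles $\log(1/g)$, while any
step lowers it by at most $1$.

Among the last $n-m\ge(\frac12+\beta)n$ steps, more than $L/4$ consecutive bad
steps occur with probability at most $n2^{-L/4}$. Fewer than $\beta n$ good steps
occur with probability $2^{-\Omega(n)}$, by Hoeffding's inequality and
$\beta<1/2$. Exclude these two events and the exception from the first phase, at a
total cost of $2^{-\Omega(n)}$.

The quantity $\log(1/g)-L/2$ is then at least $L/2$ at time $m$. It at least
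doubles over each possibly empty run of bad steps followed by a good step, because
$2(x-L/4)-L/2=2(x-L/2)$. A final run of bad steps costs at most $L/4$. Hence
$\log(1/g(z_n))\ge2^{\beta n}L/2\ge N^\beta$ once $L\ge2$. Since
$g(z)\ge\min\{z,1-z\}$, we conclude that
$z_n\notin(\tau,1-\tau)$.\hfill$\square$

\end{document}
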